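\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\TV}{V}
\DeclareMathOperator*{\avg}{avg}

\title{Communication Limits of Distributed Learning\\ of Logistic Causal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
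Distributed methods for learning causal graphs aim to match the accuracy of pooled data while exchanging only short summaries. We prove that for logistic networks, the binary case of generalized linear causal networks, this is impossible in the worst case, and that the obstacle is the causal ordering. Let $K$ machines hold $m$ observations each on $p$ variables, with unlimited interaction and computation, and let $C$ be a large absolute constant. If $p\ge C$, $m\le e^{\sqrt p}$ and $K\ge(mp)^C$, there is a family of identifiable networks with known skeleton and coefficients whose edge directions can be recovered from the pooled data, but only by sending $\Omega(mp/\log(mp))$ bits per machine. This is the size of the raw data up to a logarithm, and the in-degree is bounded when $m$ is polynomial in $p$. Next, consider networks of in-degree at most $d$, where $C\le d\le p$, and suppose $K\ge p^C$, $m\ge p^{Cd}$ and $n=Km\le e^{p^2}$. Estimating the distribution to squared Hellinger error of order $p^2\log(np)/n$ then takes $(2p/d)^{\Omega(d/\log d)}$ bits per machine, which is $2^{\Omega(p/\log p)}$ for unrestricted graphs. When the ordering is known, $O(p^3\log^2(np))$ bits suffice. The proofs rest on an exact identity that hides a noisy parity in the choice of ordering of a fully observed network.
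\end{abstract}

\section{Introduction}

A causal network on variables $X_1,\dots,X_p$ consists of a directed acyclic graph (DAG) and a conditional distribution for each variable given its parents. Learning such a network involves two tasks: finding a causal ordering, and fitting each variable on its predecessors. When the observations are divided among hospitals, agencies or devices that will not share them, both tasks have to be carried out through messages. The basic question is whether short messages can do as well as the pooled data.

\citet{YAZ22} studied this question for generalized linear DAGs, with binary data as a principal case. Their algorithm, DARLS, anneals over orderings and scores each one by a distributed optimization method of the kind introduced by \citet{SSZ14} and \citet{JLY19}. They proved that the inner optimization converges to the pooled solution for a fixed ordering, and that the pooled global minimizer is consistent when the DAG is identifiable. \citet{DLA26} have since given finite-sample guarantees for a pooled global minimizer under a likelihood gap condition. Neither result bounds the communication needed to find the ordering. Other federated methods, such as that of \citet{NZ22}, exchange $p\times p$ matrices over many iterations, and the survey of \citet{Guo26} lists the reduction of this cost as an open problem.

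Communication lower bounds are known for mean estimation and regression \citep{ZDJW13,BGMNW16}, and for locating a weak correlation \citep{Shamir14,DS18}. The closest result to ours is that of \citet{DS18}, who showed that locating a weakly biased $k$-wise parity has a cost that grows like $p^k$ when the local samples are large. This gives a lower bound for networks with unrestricted conditional probability tables, since a noisy parity is such a table. It does not cover logistic networks, whose conditionals have no interaction terms and which are cheap to fit once the ordering is known. Computational hardness results \citep{CHM04} do not answer the question either, since a hard optimization problem can have a short sufficient summary.

We show that an unknown ordering removes almost all of the advantage of the logistic parameterization. Our main result (Theorem~\ref{thm:main}, Section~\ref{sec:main}) applies to every interactive protocol. It holds even if the learner is given the skeleton and all the coefficients, and is promised that the DAG is identifiable. It has two consequences. First, when the number of machines is at least a fixed power of the local data size $mp$, and $m\le e^{\sqrt p}$, matching the pooled data can require sending as many bits as the raw data contain, up to a logarithmic factor (Corollary~\ref{cor:raw}). Second, for many machines with large local samples, the cost of estimating a network of in-degree $d$ at a parametric rate is at least $(2p/d)^{\Omega(d/\log d)}$ bits per machine (Corollary~\ref{cor:sep}). Sending every $d$-way moment takes $(ep/d)^d$ numbers, so the exponent is correct up to a factor of order $\log d$. With a known ordering the cost is polynomial in $p$ for every $d$. These are worst-case statements, and the hard networks depend on the sample size.

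The new ingredient is a structural fact about logistic networks (Theorem~\ref{thm:parity} and Proposition~\ref{prop:hidden}, Section~\ref{sec:model}). We construct one weighted graph with about $(p/k)^k$ acyclic orientations, each of in-degree $O(k\log k)$, whose distributions differ from a common reference distribution by exactly one $k$-wise parity each. Parities have previously been represented by summing out the hidden units of a restricted Boltzmann machine \citep{MCPZ13,BKMM18,GKK20}. Here every variable is observed, and the parity comes from the normalizing constants of the conditionals. For the observed auxiliary variables not to reveal its location, all edge weights must be small. Most of the work goes into achieving this with a nearly linear number of auxiliary variables.

Section~\ref{sec:model} introduces the model and the construction. Section~\ref{sec:dist} defines distributed protocols and gives upper bounds for comparison. The lower bounds are stated in Section~\ref{sec:theory}, and their scope is discussed in Section~\ref{sec:disc}. Complete proofs follow in the supplementary material.

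\section{Logistic DAG models}
\label{sec:model}

We code binary variables as $\pm1$. A \emph{logistic network} on a DAG with parent sets $\PA_j$ is the distribution
\begin{equation}\label{eq:model}
P(x)=\prod_{j=1}^p\frac{\exp(x_j\theta_j)}{2\cosh\theta_j},
\qquad \theta_j=\beta_{0j}+\sum_{i\in\PA_j}\beta_{ij}x_i ,
\end{equation}
where $\beta_{ij}\ne0$ for $i\in\PA_j$. Up to an affine recoding, this is the Bernoulli model of \citet{YAZ22}. As in that paper, the DAG is called \emph{identifiable} if no logistic network on a different DAG has the same distribution. Let $\calM(p,d)$ be the set of logistic networks with in-degree at most $d$ and all coefficients in $[-p,p]$. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ for the squared Hellinger distance.

\begin{definition}[Orientation of a weighted graph]
A \emph{weighted graph} $W$ on $[p]$ is an undirected graph with a nonzero weight on each edge and an intercept at each node. For an ordering $\pi$ of $[p]$, let $P_{W,\pi}$ be the logistic network obtained by directing every edge from its earlier to its later endpoint, keeping all weights and intercepts.
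\end{definition}

The product of the numerators in \eqref{eq:model} is the same for every orientation of $W$. The ordering therefore acts only through the factors $\cosh\theta_j$. Our first result shows that a short product of such factors can be a pure parity.

\begin{theorem}\label{thm:parity}
There are absolute constants $C_0$ and $c_0\in(0,1]$, and integers $d_k$ with $k\le d_k\le C_0k\log k$ and $d_3=4$, such that the following holds. Let $k\ge3$, $0<\omega\le c_0k^{-6}$ and $0\le\gamma\le\omega^{6k}$. Then there are affine forms $\theta_a(x)=h_a+\sum_{u=1}^kv_{au}x_u$, $a\in[d_k]$, with $|h_a|\le C_0\log k$ and $\omega^4\le|v_{au}|\le\omega$, such that
\begin{equation}\label{eq:parity}
\sum_{a=1}^{d_k}\log\cosh\theta_a(x)=\mathrm{const}+\gamma\,x_1x_2\cdots x_k
\qquad\text{for all }x\in\{\pm1\}^k .
\end{equation}
\end{theorem}

For $k=3$ one can take the four forms $h+\omega(\pm x_1\pm x_2\pm x_3)$ with an even number of minus signs. The left side of \eqref{eq:parity} is then unchanged when two coordinates are flipped, so it depends only on $x_1x_2x_3$. For general $k$ this symmetry argument needs $2^{k-1}$ forms. We reduce the number to $O(k\log k)$ by an equal-weight quadrature, using the method of \citet{Kane15}.

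We now build the weighted graph. Fix $k\ge3$ and $p\ge2(d_k+k)$, and put
\[
M=\lfloor(p-d_k)/k\rfloor,\qquad \omega=c_0p^{-6}.
\]
Then $M\ge3$ and $kM\ge p/2$. Take $0\le\gamma\le\omega^{6k}$ and the forms of Theorem~\ref{thm:parity}. The graph has $d_k$ \emph{hubs} $y_a$ with intercepts $h_a$, and $kM$ \emph{leaves} $x_{ui}$ ($u\in[k]$, $i\in[M]$) with intercept zero. Hub $y_a$ is joined to every leaf $x_{ui}$ with weight $v_{au}$. Any remaining nodes are isolated and have intercept zero.

For $S=(i_1,\dots,i_k)\in[M]^k$, write $x_S=(x_{1i_1},\dots,x_{ki_k})$ and $\chi_S=\prod_ux_{ui_u}$. Let $\pi_S$ be an ordering that lists $x_S$, then the hubs, then all other nodes. It gives the three-layer DAG
\[
x_S\ \longrightarrow\ \text{hubs}\ \longrightarrow\ \text{other leaves},
\]
whose maximum in-degree is $d_k$. Denote its distribution by $P_S$.

\begin{prop}\label{prop:hidden}
Let $\delta=\tanh\gamma$. There is a distribution $P_*$, not depending on $S$, such that:
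\begin{enumerate}[(a),noitemsep]
\item $P_S=P_*/(1+\delta\chi_S)$ and $\E_*\chi_S=\delta$ for every $S$;
\item the marginal of $P_*$ on the leaves lies between $1/2$ and $2$ times the uniform distribution;
\item $H^2(P_S,P_{S'})\ge\delta^2/4$ whenever $S\ne S'$.
\end{enumerate}
\end{prop}

Thus the $M^k$ empirical parities are a sufficient statistic for the ordering. At $\gamma=0$ all these orientations have the same distribution, because the dependence that the hubs induce among their parents cancels exactly. This cancellation is related in spirit to the complementary priors of \citet{HOT06}.

\section{Distributed DAG learning}
\label{sec:dist}

There are $K$ machines, each holding $m$ observations. All $n=Km$ observations are independent draws from one network.

\begin{definition}[Protocol]
In a \emph{protocol}, the machines write bits on a shared board. The board and the public randomness determine who writes next, when the protocol stops, and what it outputs. A written bit may depend in any way on the writer's data, the board, and public and private randomness. The protocol uses \emph{$B$ bits per machine} if at most $KB$ bits are ever written in total.
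\end{definition}

There is no restriction on rounds or computation. A central machine without data can be simulated from the board, so its broadcasts cost nothing. The following benchmarks are obtained by standard arguments.

\begin{prop}\label{prop:upper}
There is an absolute constant $C_1$ such that the following holds for $2\le d\le p$. All error bounds hold with probability at least $0.99$, for every $P\in\calM(p,d)$.
\begin{enumerate}[(a),noitemsep]
\item An estimator based on the pooled data attains $H^2(\widehat P,P)\le C_1dp\log(np)/n$.
\item This estimator can be computed with $\min\{mp,\ (ep/d)^d\lceil\log_2(m+1)\rceil\}$ bits per machine.
\item If a topological ordering of $P$ is known, a protocol with $O(p^3\log^2(np))$ bits per machine attains
\[
H^2(\widehat P,P)\le\varepsilon_n:=C_1p^2\log(np)/n .
\]
\end{enumerate}
\end{prop}

The two protocols in (b) send the raw data and all moments of order at most $d$, respectively. The protocol in (c) exchanges likelihood values and gradients, as the inner loop of DARLS does.

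\section{Theoretical limits}
\label{sec:theory}

\subsection{The cost of an unknown ordering}
\label{sec:main}

In the next theorem, $\alpha$ measures the strength of the pooled evidence for the true ordering.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following holds. Let $k\ge3$, and suppose
\[
p\ge Ck\log k,\qquad \alpha\ge Ck\log p,\qquad K\ge C\alpha^2,\qquad n=Km\ge\alpha\,p^{Ck}.
\]
Then there are a weighted graph $W$ on $[p]$ and a set $\Pi$ of orderings with these properties.
\begin{enumerate}[(a)]
\item The networks $P_{W,\pi}$, $\pi\in\Pi$, have distinct, identifiable DAGs of in-degree at most $d_k=O(k\log k)$. In absolute value, the edge weights lie in $[p^{-C},1]$ and the intercepts are at most $C\log k$.
\item From $n$ pooled observations of $P_{W,\pi}$, the ordering $\pi\in\Pi$ can be recovered with probability at least $0.99$.
\item Consider a protocol, which may depend on $W$ and $\Pi$. Suppose that for every $\pi\in\Pi$, with probability at least $1/2$, it outputs either $\pi$ or a distribution $Q$ with $H^2(Q,P_{W,\pi})\le\alpha/(100n)$. Then its number of bits per machine satisfies
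\begin{equation}\label{eq:main}
B\ \ge\ c\,\min\left\{\frac{mp}{\alpha},\ \frac1{\alpha^2}\Big(\frac p{44k}\Big)^{k}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

The output $Q$ need not be a logistic network. A condition of the form $n\ge(p/k)^{\Omega(k)}$ is unavoidable for a bound as large as the second term, since $mp$ bits per machine always suffice. The condition on $K$ allows as few as $O(k^2\log^2p)$ machines.

The effect is already present at in-degree four. With $k=3$ and $\alpha$ of order $\log p$, the bound is of order $\min\{mp/\log p,\ p^3/\log^2p\}$. For large $m$ this exceeds the $p^2$ size of a covariance matrix or a gradient by almost a factor of $p$.

To prove the theorem we take $\delta^2=\alpha/n$ in Proposition~\ref{prop:hidden}, so that finding the ordering amounts to locating the parity. We then bound the information that a transcript carries about a typical $\chi_S$. This step follows the approach of \citet{Shamir14}, \citet{BGMNW16} and \citet{DS18}. We give a direct argument because our parities are not exactly uncorrelated, and because the first term of \eqref{eq:main} concerns local samples smaller than those in the parity theorem of \citet{DS18}.

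\subsection{Consequences}

\begin{corollary}[Raw data]\label{cor:raw}
There are absolute constants $C',c'>0$ such that the following holds. Let $p\ge C'$, $m\le e^{\sqrt p}$ and $K\ge(mp)^{C'}$, and put $k=\lceil6\log(mp)/\log p\rceil$. There is a family of identifiable orientations of one weighted graph, of in-degree $O(k\log k)$, in which the DAG can be recovered from the pooled data with probability at least $0.99$. Every protocol that recovers it with probability at least $1/2$ throughout the family has
\[
B\ \ge\ c'\,\frac{mp}{\log(mp)} .
\]
\end{corollary}

If $m\le p^A$ for a constant $A$, the in-degree is bounded in terms of $A$ alone.

\begin{corollary}[Known and unknown orderings]\label{cor:sep}
There are absolute constants $C',c'>0$ such that the following holds. Let $C'\le d\le p$, $K\ge p^{C'}$, $m\ge p^{C'd}$ and $n\le e^{p^2}$. Every protocol that attains $H^2(\widehat P,P)\le\varepsilon_n$ with probability at least $1/2$ for all $P\in\calM(p,d)$ has
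\[
B\ \ge\ (2p/d)^{\,c'd/\log d}.
\]
In particular, $B\ge p^{\Omega(d/\log d)}$ for $d\le\sqrt p$, and $B\ge2^{c'p/\log p}$ for $d=p$.
\end{corollary}

By Proposition~\ref{prop:upper}, the accuracy $\varepsilon_n$ is attainable from the pooled data without knowing the ordering. It is also attainable with $O(p^3\log^2(np))$ bits per machine when the ordering is known.

\begin{remark}
If DARLS transmits $b$-bit numbers and runs $T$ inner iterations, each score evaluation costs $O(Tp^2b)$ bits per machine. On the networks of Theorem~\ref{thm:main}, the number of evaluations it needs is therefore at least the right side of \eqref{eq:main} divided by $O(Tp^2b)$, whatever the proposal rule and temperature schedule. This is consistent with the theorems of \citet{YAZ22}, which concern a fixed ordering and the pooled minimizer.
\end{remark}

\begin{remark}
A learner that makes $q$ passes over the $n$ observations with $s$ bits of memory yields a protocol with $B\le qs$, by the usual reduction in which each machine hands the memory state to the next. Hence \eqref{eq:main} is also a lower bound on $qs$.
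\end{remark}

\section{Discussion}
\label{sec:disc}

A logistic network has at most $p^2$ parameters, and fitting them along a given ordering is a convex problem with polynomial communication cost. We have shown that choosing the ordering can cost almost as much as sending the raw data or the table of $d$-way moments. A general guarantee that a distributed method is both communication-efficient and as accurate as pooling must therefore assume more than bounded in-degree and identifiability.

The construction suggests what such assumptions might be. Its hubs have large out-degree, its weights are polynomially small in $p$, and its distributions are close to one that is shared by many DAGs that are not Markov equivalent. Our results do not exclude cheap protocols under bounded total degree, edge weights bounded away from zero, or strong faithfulness.

Two questions remain open. One is whether $O(k)$ forms suffice in Theorem~\ref{thm:parity}, which would remove the factor $\log d$ from the exponent. The other is which further generalized linear families show the same behavior. Our lower bounds apply to any model class that contains the logistic networks above, but they say nothing about purely Gaussian or purely Poisson networks.

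\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary material}\end{center}

Constants in $O(\cdot)$ are absolute. We write $g=\log\cosh$ and $s=g''=\sech^2$, and $\TV_I(f)=\int_I|f'|$ for the total variation of $f$ on an interval $I$. Two classical inequalities are used.
\begin{itemize}[noitemsep]
\item \emph{Markov's inequality:} $\max_{[-1,1]}|F'|\le q^2\max_{[-1,1]}|F|$ for a real or complex polynomial $F$ of degree at most $q$.
\item \emph{Bernstein's inequality in $L^1$:} $\int_{-\pi}^{\pi}|T'|\le q\int_{-\pi}^{\pi}|T|$ for a real trigonometric polynomial $T$ of degree at most $q$.
\end{itemize}

\section{Proof of Theorem~\ref{thm:parity}}

The proof uses $k$ forms to create a function of $\sum_ux_u$ that is close to a concave quadratic. It then cancels this function to high order with $O(k\log k)$ translates of $g$. Finally it moves $k+1$ intercepts to make \eqref{eq:parity} exact.

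\subsection{Equal-weight quadrature}

The first lemma is a version of Proposition~20 of \citet{Kane15}, and we include a short proof. Its use together with Bernstein's inequality follows \citet{Kane15} and \citet{GP15}.

\begin{lemma}\label{lem:kane}
Let $\mathcal F$ be a finite-dimensional space of real $C^1$ functions on a compact interval $I$. Let $\Lambda$ be a linear functional on $\mathcal F$ and $r$ a positive integer. Suppose
\[
r\max_If-\TV_I(f)\ \ge\ \Lambda(f)\qquad\text{for all }f\in\mathcal F.
\]
Then there are $h_1,\dots,h_r\in I$ with $\sum_af(h_a)=\Lambda(f)$ for all $f\in\mathcal F$.
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $I$, let $\mu'=(1-\frac1{2r})\mu+\frac1{2r}\mathrm{Unif}(I)$, and let $h_a(\mu)$ be the quantile of $\mu'$ at level $(a-\frac12)/r$. Since $\mu'$ has full support, its quantile function is continuous. Hence $h_a(\mu)$ is continuous in $\mu$ for the weak topology. The midpoint rule, applied to the composition of $f$ with the quantile function, gives
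\begin{equation}\label{eq:mid}
\sum_af(h_a(\mu))\ \ge\ r\int f\,d\mu'-\tfrac12\TV_I(f)\ \ge\ r\int f\,d\mu-\TV_I(f).
\end{equation}

Fix a basis $(f_j)$ of $\mathcal F$, and put
\[
e_j(\mu)=\Lambda(f_j)-\sum_af_j(h_a(\mu)),\qquad f_\mu=\sum_je_j(\mu)f_j .
\]
Map $\mu$ to the set of probability measures supported on the maximizers of $f_\mu$. This correspondence has nonempty convex values and a closed graph. Its domain is a compact convex subset of a locally convex Hausdorff space, so it has a fixed point $\mu$ \citep{Gl52}. At the fixed point, $\int f_\mu\,d\mu=\max_If_\mu$. By \eqref{eq:mid} and the hypothesis,
\[
\sum_je_j(\mu)^2=\Lambda(f_\mu)-\sum_af_\mu(h_a(\mu))\le0 .
\]
Thus every $e_j(\mu)$ vanishes.
\end{proof}

For the rest of this section, put
\[
\ell=3k,\qquad q=\ell+2,\qquad \lambda=10q,\qquad R=\lceil10\log q\rceil,\qquad r=2R\lambda .
\]

\begin{lemma}\label{lem:quad}
Let $\Phi$ be analytic near the disc $|z|\le2\ell^2$ and real on the real axis, with $|\Phi-2\lambda|\le1$ on the disc. Then there is a list of $r+k+1$ numbers $h_a\in[-R,R]$, which includes $-j/(2k)$ for $j=0,\dots,k$, such that
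\[
\sum_as(h_a+z)-\Phi(z)
\]
has a zero of order at least $\ell+1$ at $z=0$.
\end{lemma}

\begin{proof}
Let $D$ denote differentiation. Let $\mathcal F$ consist of the functions $f=A(D)s$, where $A$ is a real polynomial of degree at most $\ell$. The function $s^{(j)}(h)$ is a polynomial of degree exactly $j+2$ in $\tanh h$, so the restriction of $f$ to $I=[-R,R]$ determines $A$. Define
\[
\Lambda(f)=(A(D)\Phi)(0)-\sum_{j=0}^kf\big(-j/(2k)\big).
\]
It suffices to check the hypothesis of Lemma~\ref{lem:kane}, because its conclusion for $A(D)=1,D,\dots,D^\ell$ is the claim. By homogeneity, assume $\int_\R|f|=1$.

\emph{Variation and tails.} Write $f(h)=F(\tanh h)$, where $\deg F\le q$ and $F(\pm1)=0$. Substitute $\tanh h=\cos\varphi$, for which $|d\varphi/dh|=\sech h\le1$. Bernstein's inequality gives
\[
\TV_\R(f)=\int_0^\pi\Big|\frac d{d\varphi}F(\cos\varphi)\Big|\,d\varphi\le q\int_0^\pi|F(\cos\varphi)|\,d\varphi\le q .
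\]
Hence $\sup|f|\le q/2$. Markov's inequality then gives
\[
|f(h)|\le\tfrac12q^3(1-|\tanh h|)\le q^3e^{-2|h|}.
\]
With $\eta=q^{-7}$, we conclude that $|f(h)|\le\eta$ for $|h|\ge R/2$, and that $\int_{|h|>R}|f|\le\eta$.

\emph{The functional.} The Fourier transform of $f$ is $A(i\xi)\,\pi\xi/\sinh(\pi\xi/2)$, and its modulus is at most $1$. The factor $\pi\xi/\sinh(\pi\xi/2)$ is at least $1$ for $|\xi|\le1$, so $|A(i\xi)|\le1$ there. Applying Markov's inequality $j$ times gives $|A^{(j)}(0)|\le\ell^{2j}$. By Cauchy's estimate, the $j$th Taylor coefficient of $\Phi-2\lambda$ has modulus at most $(2\ell^2)^{-j}$. Since $(A(D)\Phi)(0)=\sum_jA^{(j)}(0)\Phi^{(j)}(0)/j!$ and $\int_\R f=2A(0)$, we obtain
\[
\Big|(A(D)\Phi)(0)-\lambda\int_\R f\Big|\le\sum_{j\ge0}2^{-j}=2 .
\]
Comparing each prescribed point with the interval of length $1/(2k)$ to its right gives
\[
\sum_{j=0}^k\big|f\big(-j/(2k)\big)\big|\le2k\int_\R|f|+\TV_\R(f)\le2k+q .
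\]
As $2k+2\le q$, it follows that
\begin{equation}\label{eq:Lam}
\Lambda(f)\le\lambda\int_If+\lambda\eta+2q .
\end{equation}

\emph{The maximum.} Let $f^*=\max_If$ and $J=\int_I(f^*-f)$. We have $f^*\ge-\eta$. Integrating over $R/2\le|h|\le R$ shows that $J\ge R(f^*-\eta)$. Therefore $R|f^*|\le J+R\eta$, and
\[
1-\eta\le\int_I|f|\le J+2R|f^*|\le3J+2R\eta .
\]
Since $q\ge11$, this gives $J-\eta\ge0.3$. Finally, $rf^*=\lambda J+\lambda\int_If$, so \eqref{eq:Lam} yields
\[
rf^*-\TV_I(f)-\Lambda(f)\ge\lambda(J-\eta)-3q\ge0. \qedhere
\]
\end{proof}

\subsection{Construction of the forms}

\emph{The case $k=3$.} Use the four forms described after Theorem~\ref{thm:parity}. When $x_1x_2x_3=1$, their values are $h+3\omega$ once and $h-\omega$ three times. When $x_1x_2x_3=-1$, they are $h-3\omega$ once and $h+\omega$ three times. So \eqref{eq:parity} holds with
\[
\gamma=\gamma(h)=\tfrac12\big[g(h+3\omega)-3g(h+\omega)+3g(h-\omega)-g(h-3\omega)\big]=4\omega^3g'''(\xi)
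\]
for some $\xi$ within $3\omega$ of $h$. We have $\gamma(0)=0$. Since $g'''\ge1/2$ on $[-1.1,-0.9]$, we also have $\gamma(-1)\ge2\omega^3$. By continuity, every required value of $\gamma$ is attained at some $h\in[-1,0]$.

\medskip
Now let $k\ge4$, and take $c_0$ small enough for the estimates below. Put
\[
w=\frac{\omega^2}{2\lambda},\qquad t=\sum_{u=1}^kx_u,\qquad z=wt .
\]
Then $\omega^3\le w\le c_0^2k^{-12}$.

\emph{Step 1: a concave term.} Take the $k$ forms $\omega(x_u-z)$, $u\in[k]$. Singling out each coordinate in turn resembles the moment-matching construction of \citet{CM19}. Exactly $(k+t)/2$ coordinates equal $1$, and $t=2\lambda z/\omega^2$. Hence $\sum_ug(\omega(x_u-z))=G(z)$, where
\[
G(z)=\frac k2\big[g(\omega(1+z))+g(\omega(1-z))\big]-\frac{\lambda z}{\omega^2}\big[g(\omega(1+z))-g(\omega(1-z))\big].
\]
The function $G$ is even. On the complex disc $|y|\le1$, $g$ is analytic and $g(y)=y^2/2+O(|y|^4)$. Therefore $G$ is analytic on $|z|\le2\ell^2+1$, and there
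\[
G(z)=-2\lambda z^2+O(k^{11}\omega^2).
\]
By Cauchy's estimate, $\Phi=-G''/2$ satisfies the hypothesis of Lemma~\ref{lem:quad}.

\emph{Step 2: cancellation to high order.} For each $h_a$ in the list given by that lemma, add the two forms $h_a+z$ and $-h_a+z$. The number of forms is now
\[
d_k=k+2(r+k+1)=O(k\log k).
\]
Their weights are $\omega(1-w)$, $-\omega w$ and $w$, all of modulus between $\omega^4$ and $\omega$. The sum of $g$ over all the forms is the even function
\[
E(z)=G(z)+\sum_a\big[g(h_a+z)+g(h_a-z)\big].
\]
Since $\Phi$ is even, Lemma~\ref{lem:quad} shows that $E''$ has a zero of order at least $\ell+1$ at the origin. For real $h$ and complex $|z|\le1/2$ we have $|s(h+z)|\le1/\cos^2(1/2)$. So $E''$ is analytic and $O(k^2)$ on this disc, and the Schwarz lemma gives $|E''(z)|=O(k^2(2|z|)^{\ell+1})$. Using $E'(0)=0$ and $|t|\le k$, we obtain
\begin{equation}\label{eq:resid}
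|E(wt)-E(0)|=O\big(k^2(2kw)^{3k+3}\big)=O\big(k^2w^2(8k^3w)^{k+1}\big)\,w^{2k}\le w^{2k}.
\end{equation}

\emph{Step 3: exact correction.} Consider the $k+1$ forms $z-j/(2k)$, $j=0,\dots,k$. Put $Y=e^{2z}$ and $b_j=e^{j/k}$. Then
\[
\prod_{j=0}^k\cosh\big(z-\tfrac12\log b_j\big)=\mathrm{const}\cdot e^{-(k+1)z}\,U(Y),
\qquad U(Y)=\prod_{j=0}^k(Y+b_j).
\]
As $x$ ranges over the cube, $Y$ takes $k+1$ values $Y_t=e^{2wt}$. They lie in $[1/2,2]$ and are at least $2w$ apart. The parity $\prod_ux_u=(-1)^{(k-t)/2}$ is a function of $t$, so we may define
\[
\epsilon_t=\exp\Big(\gamma\prod_ux_u-E(wt)+E(0)\Big)-1 .
\]
By \eqref{eq:resid} and $\gamma\le\omega^{6k}\le w^{2k}$, we have $|\epsilon_t|\le4w^{2k}$.

Let $\Delta$ be the polynomial of degree at most $k$ with $\Delta(Y_t)=\epsilon_tU(Y_t)$ for all $t$. For $Y\in[-3,0]$, Lagrange's formula gives
\[
|\Delta(Y)|\le(k+1)\cdot4w^{2k}\cdot5^{k+1}\Big(\frac5{2w}\Big)^k=20(k+1)\Big(\frac{25w}2\Big)^k<(3k)^{-(k+1)} .
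\]
The roots $-b_j$ of $U$ lie in $[-e,-1]$ and are at least $1/k$ apart. At the two points $-b_j\pm1/(3k)$, the polynomial $U$ thus has opposite signs and modulus at least $(3k)^{-(k+1)}$. It follows that $U+\Delta$ has a root $-b_j'$ between these two points, for each $j$. Since $U+\Delta$ is monic of degree $k+1$,
\[
U(Y)+\Delta(Y)=\prod_{j=0}^k(Y+b'_j),\qquad b_j'\in(1/2,3).
\]

Replace the intercepts $-\frac12\log b_j$ of these $k+1$ forms by $-\frac12\log b'_j$. This multiplies the product of their hyperbolic cosines by $1+\epsilon_t$ times a constant. The sum of $g$ over all the forms becomes
\[
E(wt)+\log(1+\epsilon_t)+\mathrm{const}=\mathrm{const}+\gamma\prod_ux_u .
\]
All intercepts have modulus at most $R=O(\log k)$. This proves Theorem~\ref{thm:parity}. \qed

\section{The family of orientations}

\subsection{Proof of Proposition~\ref{prop:hidden}}

Put $\phi_u(y)=\sum_av_{au}y_a$. Under $\pi_S$, hub $a$ has linear predictor $\theta_a(x_S)$. For each $u$, the $M-1$ leaves $x_{ui}$ with $i\ne i_u$ have linear predictor $\phi_u(y)$. All other predictors are zero. By \eqref{eq:model},
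\[
P_S=\frac{2^{-p}\exp\big(\sum_ah_ay_a+\sum_{a,u,i}v_{au}y_ax_{ui}\big)}{\prod_u\cosh^{M-1}\phi_u(y)}\cdot\frac1{\prod_a\cosh\theta_a(x_S)} .
\]
The first factor does not involve $S$. By \eqref{eq:parity}, the denominator of the second is a constant, not depending on $S$, times $e^{\gamma\chi_S}=(1+\delta\chi_S)\cosh\gamma$. Thus $P_*:=(1+\delta\chi_S)P_S$ does not depend on $S$. Under $P_S$ the vector $x_S$ is uniform, so $P_*$ has total mass one and $\E_*\chi_S=\delta$. This proves (a).

Under $P_S$, given $x_S$ and $y$, the other leaves have density $\prod(1+x_{ui}\tanh\phi_u(y))$ with respect to the uniform distribution. Since $|\phi_u|\le d_k\omega\le p^{-5}$, this density lies in $[0.9,1.1]$. The same bounds hold for the density of the leaf marginal of $P_S$. Multiplying by $1+\delta\chi_S$, with $\delta\le0.1$, gives (b).

If $S\ne S'$, the event $\chi_S\ne\chi_{S'}$ has uniform probability $1/2$, and hence $P_*$-probability at least $1/4$. On this event,
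\[
\big|\sqrt{P_S/P_*}-\sqrt{P_{S'}/P_*}\big|=(1-\delta)^{-1/2}-(1+\delta)^{-1/2}\ge\delta .
\]
This gives (c). \qed

\subsection{Identifiability}

\begin{lemma}\label{lem:ident}
There are arbitrarily small perturbations $W$ of the edge weights and intercepts of the graph in Section~\ref{sec:model} such that $P_{W,\pi_S}$ has an identifiable DAG for every $S$.
\end{lemma}

\begin{proof}
Fix $S$. Take a triple $T$ of nodes in the first or second layer, and a nonempty set $A$ of nodes in the next layer. Consider the coefficient of the monomial indexed by $T$ in the multilinear expansion of $\sum_{l\in A}g(\theta_l)$. It is a real analytic function of the weights and intercepts. It is not identically zero: keep only three small equal weights from $T$ to one node of $A$, and give that node intercept $-1$, where $g'''\ne0$. There are finitely many choices of $(S,T,A)$, so almost every parameter vector makes all these coefficients nonzero. Let $W$ be such a vector.

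Suppose that $P=P_{W,\pi_S}$, with DAG $\mathcal G$, is also a logistic network with topological ordering $\sigma$. We show by downward induction that every initial segment $\mathcal U$ of $\sigma$ is closed under taking parents in $\mathcal G$. This is clear for the full node set.

Assume it for $\mathcal U$, and let $j$ be the last node of $\mathcal U$. The marginal $P_{\mathcal U}$ is the product of the factors of the nodes in $\mathcal U$, in both representations. In the representation along $\sigma$, the log-odds of $X_j$ given the rest of $\mathcal U$ are affine. So $\log P_{\mathcal U}$ has no cubic monomial containing $x_j$.

Suppose $j$ had a $\mathcal G$-child in $\mathcal U$. Then the whole layer of $j$, which has at least three nodes, would lie in $\mathcal U$. Take a triple $T\ni j$ in that layer, and let $A$ be the part of the next layer in $\mathcal U$. Up to sign, the coefficient of $T$ in $\log P_{\mathcal U}$ is the one considered above, which is nonzero. This is a contradiction. Hence $\mathcal U\setminus\{j\}$ is closed under taking parents.

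It follows that $\sigma$ is a topological ordering of $\mathcal G$. Both representations then describe the conditional law of each node given its $\sigma$-predecessors. Since $P$ has full support, their coefficients agree.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}

(a) Let $\calN\subset\calM(p,d)$ consist of the networks whose coefficients are multiples of $1/(2np^2)$. Then $\log|\calN|=O(dp\log(np))$. The function $\log P(x)$ is $2$-Lipschitz in each of at most $p^2$ coefficients. Rounding toward zero to the grid therefore changes the log-likelihood of the sample by at most $1$.

For a fixed $Q$, the square root of the likelihood ratio of $Q$ to $P$ has mean $(1-H^2(P,Q)/2)^n$. So the log-likelihood of $Q$ is at least that of $P$ minus $2$ with probability at most $\exp(1-nH^2(P,Q)/2)$. By a union bound, with probability at least $0.99$, every $Q\in\calN$ with such a log-likelihood has $H^2(P,Q)\le C_1dp\log(np)/n$. The maximizer of the likelihood over $\calN$ is one of them.

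(b) The raw data take $mp$ bits per machine. Alternatively, for $d\ge2$ and $Q\in\calM(p,d)$, the function $\log Q(x)$ is a multilinear polynomial of degree at most $d$. The likelihood is thus determined by the local sums of at most $(ep/d)^d$ monomials, and each sum takes one of $m+1$ values.

(c) Along a known ordering, the negative log-likelihood is a sum of $p$ convex functions of disjoint sets of variables. Each is defined on a cube of dimension at most $p$ and has range $O(np^2)$. Minimize each by the center-of-gravity method \citep{NY83}, in which every gradient cut removes at least a fraction $1/e$ of the remaining volume.

This reaches additive error $1/p$ after $O(p\log(np))$ evaluations of the value and gradient. Accuracy $(np)^{-O(1)}$ in these evaluations suffices. Indeed, a cut with such a gradient removes no point whose value is below that of the query point by more than $1/(4p)$. Each evaluation therefore costs $O(p\log(np))$ bits per machine, for a total of $O(p^3\log^2(np))$. After rounding to the grid, the result has log-likelihood at least that of $P$ minus $2$. Now apply the argument of (a) with $d=p$. \qed

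\section{Proof of Theorem~\ref{thm:main}}

Use the construction of Section~\ref{sec:model} with $\delta=\sqrt{\alpha/n}$ and $\gamma=\artanh\delta$. For $C$ large, the hypotheses give $p\ge2(d_k+k)$ and $\gamma\le\omega^{6k}$. In particular, $p\delta\le1/10$ and $\delta^2\le M^{-k}$. We first treat the networks $P_S$, and perturb them at the end. Expectations are under $P_*$ unless stated otherwise, and $\avg_S$ denotes the average over $S\in[M]^k$.

\subsection{Information about a typical parity}

\begin{lemma}\label{lem:info}
Let $X=(X_1,\dots,X_m)$ be an i.i.d.\ sample from $P_*$, and let $\tau$ be any random variable jointly distributed with it. Put $Z_S=\sum_j(\chi_S(X_j)-\delta)$ and $\nu=(22/M)^k$. Then for $0<t\le kM/8$,
\[
\avg_S\,\E\big[(\E[Z_S\mid\tau])^2\big]\le\frac{I(X;\tau)}t+t\,m^2\nu ,
\]
where $I(X;\tau)$ is the mutual information in nats.
\end{lemma}

\begin{proof}
Let $\kappa(x,x')=\avg_S(\chi_S(x)-\delta)(\chi_S(x')-\delta)$. We first show that for every fixed $x$,
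\begin{equation}\label{eq:mgf}
\E_{x'\sim P_*}\,e^{t\kappa(x,x')}\le1+t^2\nu .
\end{equation}
Put $\rho_u=M^{-1}\sum_ix_{ui}x'_{ui}$ and $\kappa_0=\avg_S\chi_S(x)\chi_S(x')=\prod_u\rho_u$. Then $|\kappa|\le|\kappa_0|+3\delta$ and $e^{3t\delta}\le2$. The arithmetic--geometric mean inequality gives
\[
|\kappa_0|\le\Big(\frac1k\sum_u\rho_u^2\Big)^{k/2}\le\frac1k\sum_u\rho_u^2,
\qquad\text{so}\qquad t|\kappa_0|\le\frac M8\sum_u\rho_u^2 .
\]
For uniform $x'$ the $\rho_u$ are independent. Each $\sqrt M\rho_u$ is sub-Gaussian with variance proxy one, so $\E_{\rm unif}\,e^{M\rho_u^2/4}\le\sqrt2$. Using $y\le e^{y-1}$ with $y=M\rho_u^2/8$, we get $\E_{\rm unif}\,\rho_u^2e^{M\rho_u^2/8}\le5/M$. By Proposition~\ref{prop:hidden}(b),
\[
\E_{x'\sim P_*}\,\kappa^2e^{t|\kappa|}\le4\,\E_{\rm unif}\big[(2\kappa_0^2+18\delta^2)e^{t|\kappa_0|}\big]
\le8\Big(\frac5M\Big)^k+72\,\delta^22^k\le80\Big(\frac5M\Big)^k\le\nu ,
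\]
where the last step uses $k\ge3$. By Proposition~\ref{prop:hidden}(a), $\kappa(x,\cdot)$ has mean zero under $P_*$. Now \eqref{eq:mgf} follows from $e^y\le1+y+y^2e^{|y|}$.

Let $\varphi_\tau(x)=\E[\sum_j\kappa(x,X_j)\mid\tau]$, with $x$ held fixed. The quantity to be bounded equals $\E\sum_j\varphi_\tau(X_j)$. The Donsker--Varadhan inequality, applied conditionally on $\tau$, gives
\[
t\,\E\sum_j\varphi_\tau(X_j)\le I(X;\tau)+m\,\E\log\E_{x\sim P_*}e^{t\varphi_\tau(x)} .
\]
Apply Jensen's inequality twice, and then \eqref{eq:mgf}. The last term is at most
\[
m\log\E_{x\sim P_*}\,\E\,e^{t\sum_j\kappa(x,X_j)}\le m^2\log(1+t^2\nu)\le m^2t^2\nu .
\]
Dividing by $t$ proves the lemma.
\end{proof}

\subsection{Interactive protocols}

Fix a protocol with $B$ bits per machine. Let $\tau$ be its final board together with the public randomness. Write $\PP_S$ and $\PP_*$ for the laws of $\tau$ when the data come from $P_S$ and $P_*$.

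\begin{lemma}\label{lem:kl}
There is an absolute constant $C_2$ such that, if $K\ge\alpha$ and $0<t\le kM/8$, then
\[
\avg_S\,\KL(\PP_*\,\|\,\PP_S)\le C_2\Big(\frac{\alpha B}{tm}+\alpha\,tm\,\nu+\frac{\alpha^2}K\Big).
\]
\end{lemma}

\begin{proof}
Let $X^{(l)}$ be the sample of machine $l$, and let $Z_{l,S}$ be the corresponding sum from Lemma~\ref{lem:info}. Put $\delta'=\delta/(1-\delta^2)$. By Proposition~\ref{prop:hidden}(a), the likelihood ratio of this sample is
\[
L_{l,S}=\prod_{j=1}^m\frac1{1+\delta\chi_S(X^{(l)}_j)}=\prod_{j=1}^m\Big(1-\delta'\big(\chi_S(X_j^{(l)})-\delta\big)\Big).
\]
Given the public randomness and the data, the probability of a particular board is a product of $K$ factors, of which the $l$th depends on the data only through $X^{(l)}$. The samples are independent, so
\[
\frac{d\PP_S}{d\PP_*}(\tau)=\prod_{l=1}^K\bar L_{l,S},\qquad \bar L_{l,S}=\E[L_{l,S}\mid\tau].
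\]
Since $\E\bar L_{l,S}=1$, it follows that
\[
\KL(\PP_*\,\|\,\PP_S)=\sum_l\E\big[\bar L_{l,S}-1-\log\bar L_{l,S}\big].
\]

Let $\psi(y)=\max\{0,-\log(2y)\}$. For all $y>0$,
\[
y-1-\log y\le(y-1)^2+\psi(y),\qquad \psi(y)\le(\log y)^4 .
\]
For $y\ge1/2$ the first inequality is $\log(1+u)\ge u-u^2$. For $y<1/2$ it follows from $y-1+\log2<1/4$. The second holds because $v-v^4<\log2$ for $v\ge0$. Drop the subscripts. Since $\psi$ is convex, Jensen's inequality gives
\[
\E[\bar L-1-\log\bar L]\le\E(\bar L-1)^2+\E(\log L)^4 .
\]

Put $b=m\delta^2=\alpha/K\le1$. We have
\[
\log L=-\gamma Z-m\big(\gamma\delta+\tfrac12\log(1-\delta^2)\big)=-\gamma Z+O(b).
\]
Also $\gamma\le2\delta$ and $\E Z^4=O(m^2)$. Hence $\E(\log L)^4=O(b^2)$.

The terms in the expansion of the product $L$ are orthogonal. With $\sigma^2=\delta^2/(1-\delta^2)$, this gives
\[
\E(L-1+\delta'Z)^2=(1+\sigma^2)^m-1-m\sigma^2=O(b^2).
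\]
Therefore $\E(\bar L-1)^2\le2\delta'^2\,\E[(\E[Z\mid\tau])^2]+O(b^2)$.

Sum over $l$, average over $S$ and apply Lemma~\ref{lem:info}:
\[
\avg_S\,\KL(\PP_*\,\|\,\PP_S)=O\Big(\frac{\delta^2}t\sum_lI(X^{(l)};\tau)+K\delta^2tm^2\nu+Kb^2\Big).
\]
By independence of the samples, $\sum_lI(X^{(l)};\tau)\le I(X^{(1)},\dots,X^{(K)};\tau)$. This is at most $KB\log2$, because there are at most $2^{KB}$ boards for each value of the public randomness. Substituting $K\delta^2=\alpha/m$ and $b=\alpha/K$ completes the proof.
\end{proof}

\subsection{Completion of the proof}

\emph{Lower bound for the $P_S$.} Suppose a protocol outputs $S$ with probability at least $0.49$ under every $P_S$. Under $P_*$, the probability of the output $S$ averages to at most $M^{-k}\le1/27$. So the total variation distance between $\PP_*$ and $\PP_S$ averages to at least $1/3$. Pinsker's and Jensen's inequalities give $\avg_S\KL(\PP_*\|\PP_S)\ge2/9$.

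Apply Lemma~\ref{lem:kl} with $t$ defined by
\[
tm=\min\Big\{\frac{mkM}8,\ \frac1{20\,C_2\,\alpha\nu}\Big\}.
\]
If $K\ge20C_2\alpha^2$, the last two terms of that lemma contribute at most $1/10$. Hence $B\ge tm/(10C_2\alpha)$. Since $kM\ge p/2$ and $1/\nu\ge(p/(44k))^k$, this is \eqref{eq:main}.

\emph{Pooled recovery for the $P_S$.} By Proposition~\ref{prop:hidden}(c) and the union bound used for Proposition~\ref{prop:upper}(a), maximum likelihood over $\{P_S\}$ errs with probability at most
\[
M^k(1-\delta^2/8)^n\le p^ke^{-\alpha/8}\le0.005,
\]
when $\alpha\ge Ck\log p$ with $C$ large.

\emph{Perturbation.} Let $\Pi=\{\pi_S\}$, and choose $W$ by Lemma~\ref{lem:ident}. Take the perturbation so small that the coefficient bounds in (a) hold and that, for every $S$,
\begin{itemize}[noitemsep]
\item $H(P_{W,\pi_S},P_S)\le\delta/10$;
\item the laws of $n$ observations from $P_{W,\pi_S}$ and from $P_S$ are within $0.001$ in total variation.
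\end{itemize}
Then (a) holds, and the estimator above proves (b).

For (c), suppose $H^2(Q,P_{W,\pi_S})\le\alpha/(100n)$. Then $H(Q,P_S)\le\delta/5$. Distinct members of $\{P_S\}$ are at distance at least $\delta/2$, so $P_S$ is the unique member closest to $Q$. A protocol as in (c) therefore determines $S$ with probability at least $0.499$ when the data come from $P_S$. The lower bound above applies. \qed

\section{Proofs of the corollaries}

\emph{Corollary~\ref{cor:raw}.} Take $\alpha=Ck\log p$, which is $O(\log(mp))$. Since $m\le e^{\sqrt p}$ and $p$ is large, we have $44k\le\sqrt p$ and $p\ge Ck\log k$. Also $p^k\le(mp)^7$, so $K\ge(mp)^{C'}$ implies the remaining hypotheses of Theorem~\ref{thm:main} for $C'$ large. Finally,
\[
\big(p/(44k)\big)^k\ge p^{k/2}\ge(mp)^3\ge mp\,\alpha .
\]
The minimum in \eqref{eq:main} is therefore its first term. \qed

\medskip
\emph{Corollary~\ref{cor:sep}.} Take $k=\lfloor c_1d/\log d\rfloor$, where $c_1$ is a small absolute constant. For $C'$ large we have $k\ge3$, $d_k\le d$, $Ck\log k\le d\le p$ and $44k\le d/2$. Put $\alpha=100n\varepsilon_n=100C_1p^2\log(np)$. Then $Ck\log p\le\alpha=O(p^4)$.

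The assumptions on $K$ and $m$ now give all the hypotheses of Theorem~\ref{thm:main}, and its networks belong to $\calM(p,d)$. Because $m\ge p^{C'd}$, the minimum in \eqref{eq:main} is its second term. Hence
\[
B\ge p^{-9}(2p/d)^k .
\]
It remains to absorb the factor $p^{-9}$. If $d\le\sqrt p$, then $(2p/d)^{k/2}\ge p^{k/4}$. If $d>\sqrt p$, then $(2p/d)^{k/2}\ge2^{k/2}$ and $k=\Omega(\sqrt p/\log p)$. In both cases $(2p/d)^{k/2}\ge p^9$ once $C'$ is large. Therefore $B\ge(2p/d)^{k/2}$. \qed

\end{document}
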